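# On the Spacing of Empirical Eigenvalues in Kernel Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for the eigenspaces of kernel PCA usually assume a gap in the population spectrum. We show that sampling opens a gap by itself, and we determine its worst-case size up to logarithmic factors. Take any bounded kernel, any distribution, and any $D$ such that the $D$-th eigenvalue $\lambda_D$ of the uncentered covariance operator is positive. Let $N$ be an effective dimension and $\kappa\le N$ a fourth-moment constant; both can always be taken equal to $\sup_x k(x,x)/\lambda_D$. Up to powers of $\log n$, once the number $n$ of i.i.d. observations exceeds $\kappa^2N$, the $D$-th empirical gap is at least $\lambda_D/\sqrt{nN}$ with high probability. In the same regime, the empirical eigenspace is stable under resampling of $n/(\kappa N)$ observations, even when tied eigenvalues prevent it from converging. Examples show that the size of the gap is optimal, and that the stability bound is optimal in the two extreme cases $\kappa=1$ and $\kappa=N$.

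## 1 Introduction.

Kernel principal component analysis (KPCA) projects the data on the span of the first $D$ eigenvectors of an empirical covariance operator. This span, called the empirical $D$-eigenspace below, often serves as a model for further learning. One therefore wants to know how strongly it depends on the sample.

Zwald and Blanchard [19] showed that, for a kernel bounded by $M$, the empirical $D$-eigenspace is within a distance of order $M/((\lambda_D-\lambda_{D+1})\sqrt n)$ of the population one. They obtained stability as a consequence of this convergence. Later work [10, 13] sharpened the convergence bound considerably, but a population gap remains essential to it. That gap is unknown and may be arbitrarily small. It vanishes for most $D$ in basic examples, such as dot-product kernels with uniform data on a sphere or a hypercube.

Stability, however, is governed by the gap of the *empirical* operator. For a fixed distribution, the central limit theorem [7] indicates that tied eigenvalues split at the scale $n^{-1/2}$. In the same spirit, Caponnetto and Rakhlin [5] proved that empirical risk minimization over a Donsker class is asymptotically stable even if the risk has several minimizers. These results do not give the size of the gap when the number of competing eigenvalues grows with $n$.

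Random matrix theory treats that question under structural assumptions. Tail bounds for individual gaps were proved for Wigner matrices by Nguyen, Tao and Vu [16], and for well-conditioned sample covariance models with i.i.d. entries by Christoffersen, Luh, O'Rourke and Shearer [6]. Local laws count eigenvalues down to nearly the scale of their spacing [12]. They were recently extended to dependent coordinates, provided that quadratic forms of the data concentrate at the optimal rate [9, 14]. Resampling thresholds for the top eigenvector are known for matrices with independent entries [3, 18]. Kernel features need satisfy none of these assumptions: their coordinates may all be functions of one real variable, or take finitely many values.

We assume only that the kernel is bounded and that $\lambda_D>0$. With $N$ and $\kappa$ as in (1) below, and ignoring powers of $\log n$, we prove:

- for $n\gg N$, an optimal bound on the number of empirical eigenvalues in any interval near $\lambda_D$;
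- for $n\gg\kappa^2N$, the lower bound $\lambda_D/\sqrt{nN}$ on the $D$-th empirical gap, which is optimal in the worst case;
- for $n\gg\kappa^2N$, that adding or resampling $m\ll n/(\kappa N)$ observations moves the $D$-eigenspace by at most $\sqrt{\kappa Nm/n}$.

The method runs the usual link between stability and generalization [4] in reverse. A uniform law of large numbers shows that simple functions of a point cannot tell whether the point belongs to the sample. From a crowded spectrum we build a simple function that can.

Section 2 fixes the notation and counts eigenvalues in short intervals. Section 3 passes to individual gaps, deduces stability and gives the lower bounds. Section 4 discusses the limits of the results. All proofs are in the appendix.

## 2 First result.

**Notation.** Let $X,X_1,X_2,\dots$ be i.i.d. Let $k$ be a measurable kernel with separable reproducing kernel Hilbert space $\mathcal H$, bounded by $M$ on the diagonal. We write $x=k(X,\cdot)$ and $x_i=k(X_i,\cdot)$. The operators
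$$C=\mathbb E\,x\otimes x,\qquad C_n=\frac1n\sum_{i\le n}x_i\otimes x_i$$
have eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and $\widehat\lambda_1\ge\widehat\lambda_2\ge\dots$, counted with multiplicity and completed by zeros. We fix $D$ with $\lambda_D>0$. The projector on the first $D$ eigenvectors of $C_n$ is $\widehat P_n$, with ties broken by any rule. For operators, $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$ are the Hilbert-Schmidt, operator and trace norms.

Put $y=(C+\lambda_DI)^{-1/2}x$. Let $N\ge\kappa\ge1$ be numbers such that
$$\|y\|^2\le N\ \text{ almost surely},\qquad \mathbb E\langle u,y\rangle^4\le\kappa\ \text{ for all unit vectors }u. \tag{1}$$
This is no restriction. Since $\mathbb E\,y\otimes y\preceq I$, the choice $N=\kappa=M/\lambda_D$ is always valid. Often $\kappa$ is far smaller. For a polynomial kernel of degree $q$ and uniform data on a hypercube, hypercontractivity allows $\kappa=\min(N,9^q)$.

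Throughout, $n\ge3$ and $L=\log n$. The letters $K$ and $c$ denote large and small positive absolute constants, which may change from line to line.

**A first bound.** Upper bounds on the density of eigenvalues of a random operator are known as Wegner estimates. The following one holds for every distribution.

**Theorem 1** *Assume (1) and $n\ge KNL^5$. With probability at least $1-n^{-10}$, every interval $J\subset[\lambda_D/3,\,2\lambda_D]$ satisfies*
$$\#\{j:\widehat\lambda_j\in J\}\le KL^3\left(1+\sqrt{nN}\,\frac{|J|}{\lambda_D}+\sqrt{\frac{N^3}{n}}\right). \tag{2}$$
*If $n\ge K\kappa^2NL^5$, the last term can be omitted.*

To interpret (2), suppose that $N$ population eigenvalues equal $\lambda_D$. Up to logarithms, their empirical counterparts stay in an interval of length $\lambda_D\sqrt{N/n}$. Their average density is then at least $\sqrt{nN}/\lambda_D$. Theorem 1 says that no distribution produces a substantially higher density, even locally. The last term accounts for exact ties, which discrete data can produce.

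## 3 Improved Result.

Theorem 1 does not bound any particular gap, since the eigenvalues could still come in close pairs. Our main result excludes this.

**Theorem 2** *Assume (1). For all $n\ge3$ and $\varepsilon\ge0$,*
$$\mathbb P\left(\widehat\lambda_D-\widehat\lambda_{D+1}\le\varepsilon\,\frac{\lambda_D}{\sqrt{nN}}\right)\le KL^9\left(\varepsilon+\kappa\sqrt{\frac Nn}\right). \tag{3}$$

The bound does not involve $\lambda_{D+1}$, and the distribution may be discrete. It is informative when $n\gg\kappa^2NL^{18}$. For bounded $\kappa$, a sample size nearly linear in the effective dimension is enough.

To pass to eigenspaces we use a relative form of Theorem 3 of [19]. Bounds of this kind are known (see [10]), and we include a short proof of the version we need.

**Lemma 3** *Let $A,B$ be symmetric matrices. Suppose that $\theta$ is not an eigenvalue of $A$ and that exactly $D$ eigenvalues of $A$ exceed it. If*
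$$\epsilon=\big\|\,|A-\theta|^{-1/2}B\,|A-\theta|^{-1/2}\big\|\le\tfrac12,$$
*then $A+B$ has the same two properties, and the projectors on the first $D$ eigenvectors satisfy $\|P^D(A+B)-P^D(A)\|\le\epsilon$.*

We apply it with the empirical operator in the role of $A$.

**Theorem 4** *Assume (1). For all $n\ge3$, $m\ge1$ and $0<t\le1$,*
$$\mathbb P\left(\|\widehat P_{n+m}-\widehat P_n\|>t\right)\le KL^9\left(\frac1t\sqrt{\frac{\kappa Nm}{n}}+\kappa\sqrt{\frac Nn}\right). \tag{4}$$

The same bound holds when $m\le n/2$ prescribed observations are replaced by independent copies. Indeed, both samples can be compared with their common part.

Take $N=\kappa=M/\lambda_D$ and suppose $n\ge KL^{18}\delta^{-2}(M/\lambda_D)^3$. Then, with probability at least $1-\delta$,
$$\|\widehat P_{n+m}-\widehat P_n\|\le\frac{KL^9}{\delta}\,\frac{M}{\lambda_D}\sqrt{\frac mn},$$
provided the right-hand side is at most one. This has the form of the bound in [19], with the eigenvalue $\lambda_D$ in place of the gap. It concerns the effect of new data, rather than the distance to a limit that need not exist.

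**Tightness.** Consider the linear kernel on $\mathbb R^p$ and two laws with $C=I$.

- **(S)** is the uniform law on the sphere of radius $\sqrt p$. It satisfies (1) with $N=p$ and $\kappa=1$.
- **(A)** is the uniform law on $\{\sqrt p\,e_1,\dots,\sqrt p\,e_p\}$. It satisfies (1) with $N=\kappa=p$. Here ties are broken by the order of the coordinates.

**Theorem 5** *Let $p\ge4$ and $n\ge KpL^5$.*

*(a) Under either law, there is $D<p$ such that $\widehat\lambda_D-\widehat\lambda_{D+1}\le K\sqrt{L/(np)}$ with probability at least $1/3$. Under (A), with probability at least $1-n^{-10}$, some eigenvalue in $[1/3,2]$ has multiplicity at least $c\sqrt{p^3/(nL)}$.*

*(b) Under (A), if $n\ge p^3$, there is $D<p$ with $\mathbb P(\widehat\lambda_D=\widehat\lambda_{D+1})\ge cL^{-3}\sqrt{p^3/n}$. If $p\le m\le n/p^2$, there is $D<p$ with*
$$\mathbb P\big(\|\widehat P_{n+m}-\widehat P_n\|_{\rm op}=1\big)\ge cL^{-3}p\sqrt{m/n}.$$

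*(c) Under (S), if $n\ge KL^{37}pm$, there is $D<p$ with*
$$\mathbb P\big(\|\widehat P_{n+m}-\widehat P_n\|\ge c\sqrt{pm/(nL)}\big)\ge c.$$

Thus, up to logarithms, the scale $\lambda_D/\sqrt{nN}$ cannot be improved, and the last terms of (2) and (3) are needed when $\kappa=N$. The first term of (4) is attained at both ends of the range of $\kappa$. Under (S) the eigenspace rotates slowly. Under (A) it stays fixed except for occasional jumps.

**Comment about the centered case.** Suppose the data are recentered by their empirical mean, and define $C$ and $N$ from $x-\mathbb Ex$. Then Theorem 1 remains true. Theorems 2 and 4 remain true with $\kappa=N$, and with $m+N$ in place of $m$ on the right of (4). This is verified at the end of the appendix.

## 4 Conclusion and Discussion

A population gap is needed for the empirical $D$-eigenspace to have a well-defined target. It is not needed for the eigenspace to be separated from the rest of the empirical spectrum, or to be stable. Up to logarithms, a sample of size $n\gg\kappa^2N$ supplies a relative gap $1/\sqrt{nN}$. This gap protects the eigenspace against resampling of a fraction $1/(\kappa N)$ of the data. Theorem 2 can also be inserted in any other guarantee that depends on the empirical gap, such as the convergence rate of subspace iteration.

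The results have several limits. The bounds are optimal in the worst case, and a particular distribution may have much larger gaps. The powers of $\log n$ have not been optimized. We have not proved that (4) is sharp for intermediate values of $\kappa$, nor that the last term of (3) is sharp when $\kappa\ll N$. Finally, we need $n/N$ to exceed a power of $\log n$. The proportional regime, which [6, 9, 12, 14] treat under their stronger assumptions, is not covered.

## A Appendix: proofs.

We rescale the kernel so that $\lambda_D=1$. Adding null directions if necessary, we assume that $\mathcal H$ is infinite-dimensional. Put
$$T=C+I,\qquad \Sigma_\nu=\sum_{i\le\nu}x_i\otimes x_i,\qquad \gamma=\sqrt{NL/n},\qquad \ell=1/\gamma .$$
We assume $n\ge KNL^5$, since otherwise (3) and (4) are trivial. In particular $n$ is large and $\gamma L^2$ is small.

A nonnegative operator $\Sigma$ of finite rank has eigenvalues $\mu_1\ge\mu_2\ge\dots$ and eigenvectors $u_j$. We write
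$$g=\mu_D-\mu_{D+1},\qquad \theta=(\mu_D+\mu_{D+1})/2 .$$
Deterministic computations with finitely many such operators take place in a subspace of finite dimension larger than $D$. By Rellich's theorem [11], the eigenvalues and eigenvectors of $\Sigma+\tau B$ can be chosen analytic in $\tau$, with $\dot\mu_j=\langle u_j,Bu_j\rangle$. Their order changes at finitely many $\tau\in[0,1]$.

Call $\Sigma$ *regular* if $0.9\,T\preceq I+\Sigma/n\preceq1.1\,T$. Let $x_i'$ be further independent copies of $x$, and put $y_i=T^{-1/2}x_i$ and $y_i'=T^{-1/2}x_i'$.

**Lemma 6** *Let $|\nu-n|\le n/50$. Each of the following holds with probability at least $1-n^{-20}$.*

*(i) The operator $Z_\nu=T^{-1/2}(C_\nu-C)T^{-1/2}$ satisfies $\|Z_\nu\|_{\rm op}\le K\gamma$, and $\Sigma_\nu$ is regular.*

*(ii) Fix $\omega>0$ and a $\Lambda$-Lipschitz function $\psi:\mathbb R^4\to[-4,4]$. For all symmetric $Q_1,Q_2$ of trace norm at most $\omega$, the function*
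$$(y,y')\mapsto\psi\big(\langle y,Q_1y\rangle,\langle y,Q_2y\rangle,\langle y',Q_1y'\rangle,\langle y',Q_2y'\rangle\big)$$
*has an average over $(y_i,y_i')_{i\le\nu}$ within $K(1+\Lambda\omega)\gamma$ of its expectation.*

**Proof.** We use the following Bernstein inequality [17, Chapter 7]. Let $Y_i$ be independent, centered and symmetric, with $\|Y_i\|_{\rm op}\le N$ and $\sum\mathbb EY_i^2\preceq V$. Then, for $t\ge\|V\|_{\rm op}^{1/2}+N/3$,
$$\mathbb P\Big(\Big\|\sum Y_i\Big\|_{\rm op}>t\Big)\le\frac{8\operatorname{tr}V}{\|V\|_{\rm op}}\exp\left(-\frac{t^2/2}{\|V\|_{\rm op}+Nt/3}\right).$$
It extends to $\mathcal H$ by finite-dimensional compression. Take $Y_i=y_i\otimes y_i-\mathbb E\,y\otimes y$ and $V=\nu N\,\mathbb E\,y\otimes y$. Then $\nu N/2\le\|V\|_{\rm op}\le\nu N$ and $\operatorname{tr}V\le\nu N^2$. This gives the bound on $Z_\nu$. Regularity follows because $\gamma$ is small and $|\nu/n-1|\le1/50$.

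The same inequality applies to $Y_i=\sigma_i\,y_i\otimes y_i$ with independent random signs $\sigma_i$. It gives $\mathbb E\|\nu^{-1}\sum\sigma_i\,y_i\otimes y_i\|_{\rm op}\le K\gamma$. Maurer's contraction inequality [15] bounds the Rademacher average of $\psi(f_1,\dots,f_4)$ by $\sqrt2\Lambda$ times the sum of the Rademacher averages of the four coordinates. By duality of the trace and operator norms, each of these is at most $K\omega\gamma$. Symmetrization and the bounded difference inequality, applied to $\psi$ and $-\psi$, give (ii). $\square$

For $z\in\mathbb C$ with $\operatorname{Re}z\in[n/3,2n]$ and $\operatorname{Im}z>0$, define
$$f_z(\mu)=\left(\frac1{|\mu-z|}-\frac{12}n\right)_+,\qquad \mathcal A_z(\Sigma)=\operatorname{tr}f_z(\Sigma).$$
The function $f_z$ vanishes outside $[n/4,3n]$. Treating $\mu\le3n$ and $\mu>3n$ separately, we find
$$0\le|\mu-z|^{-1}-f_z(\mu)\le48/(n+\mu)\qquad(\mu\ge0). \tag{5}$$

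**Lemma 7** *Let $\Sigma$ be a fixed regular operator and $\mathcal A=\mathcal A_z(\Sigma)$.*

*(i) We have $\mu_D\in[0.8n,1.2n]$ and $\theta\in[n/3,2n]$. Every unit vector $u$ in the spectral subspace of $[n/4,3n]$ satisfies $\langle u,Cu\rangle\ge1/8$ and $\langle u,Tu\rangle\le5$.*

*(ii) The variables $a=\langle x,|\Sigma-z|^{-1}x\rangle$ and $\tilde a=\langle x,f_z(\Sigma)x\rangle$ satisfy*
$$a\le\tilde a+KN/n,\qquad \tilde a\le5N/\operatorname{Im}z,\qquad \mathcal A/8\le\mathbb E\tilde a\le5\mathcal A,\qquad \mathbb E\tilde a^2\le25\kappa\mathcal A^2 .$$

*(iii) Let $f$ be a real function with $|f(\mu)|\le|\mu-z|^{-1}$. There is a symmetric $Q$ with $\|Q\|_1\le5\mathcal A$ such that $|\langle x,f(\Sigma)x\rangle-\langle y,Qy\rangle|\le KN/n$ whenever $\|y\|^2\le N$.*

**Proof.** Part (i) follows from the definition of regularity and the min-max principle.

Regularity also gives $\langle x,(n+\Sigma)^{-1}x\rangle\le10N/(9n)$. Together with (5) and the bound $f_z(\mu)\le4n/((n+\mu)\operatorname{Im}z)$, this proves the first two claims of (ii). For the other two, write $\tilde a=\sum_jf_z(\mu_j)\langle x,u_j\rangle^2$. Then use (i), the bound $\mathbb E\langle x,u\rangle^4\le\kappa\langle u,Tu\rangle^2$ and Minkowski's inequality.

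For (iii), let $f_0$ be $f$ clipped to $[-f_z,f_z]$. Take $Q=T^{1/2}f_0(\Sigma)T^{1/2}$ and use (5). $\square$

**Proof of Theorem 1.** Let $\mathcal A_*=K_1\gamma L^2$, where the absolute constant $K_1$ is chosen in Step 3. Put $\eta_0=\ell$ if $\kappa\mathcal A_*\le1$, and $\eta_0=\max(\ell,N)$ otherwise. We show that, with probability at least $1-n^{-10}$,
$$\mathcal A_z(\Sigma_n)<\mathcal A_*\quad\text{whenever }\operatorname{Re}z\in[n/3,2n]\text{ and }\eta_0\le\operatorname{Im}z\le n. \tag{6}$$
This implies the theorem. Indeed $\eta_0\le n/36$, so for $\operatorname{Im}z=\eta_0$ we have $f_z\ge1/(3\eta_0)$ within distance $\eta_0$ of $\operatorname{Re}z$. Covering $nJ$ by such intervals bounds the count by $3\mathcal A_*(n|J|+\eta_0)$. Moreover, $n\ge K\kappa^2NL^5$ ensures $\eta_0=\ell$.

*Step 1: a function that decreases when a point joins the sample.* Fix $z$ as in (6). Write $\eta=\operatorname{Im}z$ and $\mathcal A=\mathcal A_z$. The set $\mathcal S=\{\eta,2\eta,4\eta,\dots\}\cap[\eta,n]$ has at most $2L$ elements. For $s\in\mathcal S$ put
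$$F_s=\langle x,(\Sigma-\operatorname{Re}z-is)^{-1}x\rangle .$$
This number lies in the upper half-plane unless $x=0$. For a parameter $r>0$ define
$$\phi(x,\Sigma)=1+\sum_{s\in\mathcal S}\arg(F_s+ir)\in[1,8L],\qquad \xi=\sum_{s\in\mathcal S}\arg(1+F_s)\ge0 .$$
Each term of $\xi$ is, up to a factor $\pi$, a smoothed Krein spectral shift of a rank-one perturbation.

Along $\Sigma+\tau x\otimes x$, each $F=F_s$ evolves as $F(\tau)=F(0)/(1+\tau F(0))$. Hence $\dot F=-F^2$ and $\int_0^1\operatorname{Im}F\,d\tau=\arg(1+F(0))$. Since $|F|\le|F+ir|$,
$$-\frac d{d\tau}\arg(F+ir)=\operatorname{Im}F-\operatorname{Im}\frac{irF}{F+ir}\ge\operatorname{Im}F-r .$$
Also $|f_z'(\mu)|\le|\mu-z|^{-2}$ almost everywhere, so $|\dot{\mathcal A}|\le\operatorname{Im}F_\eta/\eta$. With $\Sigma^+=\Sigma+x\otimes x$, integration gives
$$\phi(x,\Sigma^+)\le\phi(x,\Sigma)-\xi+2Lr,\qquad |\mathcal A(\Sigma^+)-\mathcal A(\Sigma)|\le\gamma\min(\xi,\pi). \tag{7}$$

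Introduce the weight
$$W(\Sigma)=\exp\left(-\frac{|\mathcal A(\Sigma)-\mathcal A_*|}{32\gamma L}\right).$$
By (7), the ratio $W(\Sigma^+)/W(\Sigma)$ is at most $2$ and at most $1+\xi/(16L)$. Since $\phi\le8L$, we obtain
$$W(\Sigma^+)\,\phi(x,\Sigma^+)\le W(\Sigma)\big(\phi(x,\Sigma)-\xi/2+2Lr\big). \tag{8}$$

*Step 2: the size of the decrease.* Call $\Sigma$ *critical* if it is regular and $|\mathcal A(\Sigma)-\mathcal A_*|\le\mathcal A_*/2$. For large $K_1$, a regular operator that is not critical has $W\le n^{-20}$.

If $f_z(\mu)>0$, some $s\in\mathcal S$ lies in $(|\mu-z|/2,\,|\mu-z|]$. For this $s$,
$$\operatorname{Im}(\mu-\operatorname{Re}z-is)^{-1}\ge f_z(\mu)/4 .$$
Therefore
$$\xi\ge\sum_{s\in\mathcal S}\frac{\operatorname{Im}F_s}{|1+F_s|}\ge\frac{\tilde a}{4(1+a)} .$$
Let $\Sigma$ be critical. Either $\kappa\mathcal A_*\le1$ or $\eta\ge N$. In both cases Lemma 7(ii) gives $\mathbb E\tilde a^2\le50\mathcal A$, and also $a\le\tilde a+1$. By the Cauchy-Schwarz inequality,
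$$\mathbb E\xi\ge\frac{(\mathbb E\tilde a)^2}{4\,\mathbb E[\tilde a(2+\tilde a)]}\ge c_0\mathcal A_*,$$
where $c_0$ does not depend on $K_1$. We choose $r=c_0\mathcal A_*/(8L)$.

For $x$ independent of the sample, set
$$w_\nu=\mathbb E\,W(\Sigma_\nu),\qquad v_\nu=\mathbb E\,W(\Sigma_\nu)\phi(x,\Sigma_\nu),\qquad \tilde v_\nu=\mathbb E\,W(\Sigma_\nu)\phi(x_\nu,\Sigma_\nu).$$
For $49n/50\le\nu<n$, inequality (8) and Lemma 6(i) yield
$$\tilde v_{\nu+1}\le v_\nu-\tfrac14c_0\mathcal A_*w_\nu+Kn^{-20}. \tag{9}$$

*Step 3: the function generalizes.* By exchangeability, $\phi(x_{\nu+1},\Sigma_{\nu+1})$ can be replaced in $\tilde v_{\nu+1}$ by the average of $\phi(x_i,\Sigma_{\nu+1})$ over $i\le\nu+1$.

Suppose $\Sigma_{\nu+1}$ is critical. By Lemma 7(iii), the real and imaginary parts of each $F_s$ are, up to $KN/n$, quadratic forms in $y$ of trace norm at most $10\mathcal A_*$. The function $(t_1,t_2)\mapsto\arg(t_1+i((t_2)_++r))$ is $1/r$-Lipschitz. On the event of Lemma 6(ii), the sample average of $\phi(\cdot,\Sigma_{\nu+1})$ therefore differs from its mean by at most
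$$KL\left(\gamma+\frac{\gamma\mathcal A_*}r+\frac N{nr}\right)\le K\gamma L^2 .$$
The last constant does not depend on $K_1\ge1$, because $\mathcal A_*/r=8L/c_0$. Hence
$$v_{\nu+1}\le\tilde v_{\nu+1}+K\gamma L^2w_{\nu+1}+KLn^{-20}.$$
Combine this with (9), $w_{\nu+1}\le2w_\nu$ and $w_\nu\ge v_\nu/(8L)$. For $K_1$ large enough,
$$v_{\nu+1}\le(1-\gamma L)v_\nu+KLn^{-20}.$$
Iterating over $\lfloor n/50\rfloor$ steps, with $\gamma\ge n^{-1/2}$, gives $w_n\le v_n\le n^{-19}$. By Markov's inequality,
$$\mathbb P\big(|\mathcal A_z(\Sigma_n)-\mathcal A_*|\le\gamma\big)\le3n^{-19}.$$

*Step 4: continuity in $z$.* We finish with a continuity argument of the kind used for local laws [8]. On the rectangle in (6), the map $z\mapsto\mathcal A_z(\Sigma_n)$ is $n$-Lipschitz. Take a union bound over an $n^{-2}$-net with at most $Kn^6$ points. With probability at least $1-n^{-10}$, the map never takes the value $\mathcal A_*$. It vanishes when $\operatorname{Im}z=n$, so (6) follows. $\square$

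**Exchanging two points.** For Theorem 2 we need a second test function. Fix $0<\eta\le\ell$ and put
$$h(d)=\arctan(d/\eta),\qquad \chi(d)=\frac{\ell^2}{d^2+\ell^2},\qquad \rho(d)=\frac1{\sqrt{d^2+\ell^2}} .$$
For vectors $x,x'$, let $\Delta=x\otimes x-x'\otimes x'$ and $U=x\otimes x+x'\otimes x'$. With $\theta=\theta(\Sigma)$, define
$$q=\operatorname{tr}[(h\chi)(\Sigma-\theta)\Delta],\qquad \beta=\operatorname{tr}[\chi(\Sigma-\theta)U],\qquad \alpha=\operatorname{tr}[\rho(\Sigma-\theta)U],$$
$$\Psi(x,x',\Sigma)=\frac q{1+\beta},\qquad G=\eta^2\big\|(\Sigma-\theta-i\eta)^{-1}\Delta(\Sigma-\theta+i\eta)^{-1}\big\|,\qquad b=\ell\alpha .$$
The function $\Psi$ is antisymmetric in $(x,x')$. Moreover $|q|\le\pi\beta/2$ and $G\le\beta\le b$.

**Lemma 8** *For all $x,x'$ and all nonnegative $\Sigma$ of finite rank,*
$$\Psi(x,x',\Sigma+x\otimes x)-\Psi(x,x',\Sigma+x'\otimes x')\ge\frac{(G-10b^2/\eta)_+^2}{2\eta(1+2b)}-40\alpha,$$
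*where $G$, $b$ and $\alpha$ are evaluated at $\Sigma$.*

**Proof.** If $b>\eta/10$, the fraction vanishes because $G\le b$. This is the case when $\alpha>1/10$, and the claim then follows from $|\Psi|\le\pi/2$. So assume $\alpha\le1/10$. Put
$$\Sigma(\tau)=\Sigma+x'\otimes x'+\tau\Delta,\qquad 0\le\tau\le1 .$$

*Step 1: the derivative.* In this step all quantities are evaluated at $\Sigma(\tau)$, and matrices are written in its analytic eigenbasis, ordered by decreasing eigenvalue. Let $d_j=\mu_j-\theta$ and $s_j=U_{jj}^{1/2}$. Then $|\Delta_{jl}|$ and $|U_{jl}|$ are at most $s_js_l$, and $|d_j|\ge|d_D|=|d_{D+1}|$. Except at finitely many $\tau$,
$$\dot\theta=\tfrac12(\Delta_{DD}+\Delta_{D+1,D+1}).$$
Write $f[d,e]=(f(d)-f(e))/(d-e)$, with $f[d,d]=f'(d)$. The Daleckii-Krein formula [2, Chapter V] gives, for smooth $f$ and a fixed symmetric $Y$,
$$\frac d{d\tau}\operatorname{tr}[f(\Sigma(\tau)-\theta)Y]=\sum_{j,l}f[d_j,d_l]\Delta_{jl}Y_{jl}-\dot\theta\sum_jf'(d_j)Y_{jj}. \tag{10}$$

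We have $|\chi[d,e]|\le\rho(d)\chi(e)+\chi(d)\rho(e)$, and $|\dot\theta|\rho(d_j)\le\alpha/2$ for every $j$. Hence
$$\sum_{j,l}|\chi[d_j,d_l]|\,s_j^2s_l^2+|\dot\theta|\sum_j|\chi'(d_j)|\,s_j^2\le3\alpha\beta. \tag{11}$$
In particular $|\dot\beta|\le3\alpha\beta$.

Next, $h[d,e]\ge\sqrt{h'(d)h'(e)}$, because the ratio of the two sides is $\vartheta/\sin\vartheta$ with $\vartheta=h(d)-h(e)$. Put $w=\sqrt{h'\chi}$. Then
$$(h\chi)[d,e]=h[d,e]\frac{\chi(d)+\chi(e)}2+\chi[d,e]\frac{h(d)+h(e)}2\ge w(d)w(e)-\frac\pi2|\chi[d,e]|,$$
and $(h\chi)'=w^2+h\chi'$. Let $w_j=w(d_j)$ and $\Gamma_{jl}=\sqrt{w_jw_l}\,\Delta_{jl}$. By (10) and (11),
$$\dot q\ge\|\Gamma\|^2-\frac12(\Gamma_{DD}+\Gamma_{D+1,D+1})\sum_j\frac{w_j}{w_D}\Gamma_{jj}-\frac{3\pi}2\alpha\beta .$$

The matrix $\Gamma$ has at most one positive and at most one negative eigenvalue. Thus $|\operatorname{tr}(Y\Gamma)|\le\|\Gamma\|_{\rm op}$ whenever $0\preceq Y\preceq I$. Since $w_j\le w_D$, the middle term is at most $\|\Gamma\|^2/2$ in absolute value.

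Finally, $\eta\le\ell$ gives $w(d)\ge\eta^{3/2}/(d^2+\eta^2)$, so $\|\Gamma\|^2\ge G^2/\eta$. Marking the dependence on $\tau$, we conclude that
$$\dot\Psi\ge\frac{G_\tau^2}{2\eta(1+\beta_\tau)}-3\pi\alpha_\tau. \tag{12}$$

*Step 2: comparison with $\Sigma$.* Let $V$ be the operator with columns $x,x'$. For $s>0$ put
$$z=\theta+is,\qquad R=(\Sigma-z)^{-1},\qquad R_\tau=(\Sigma(\tau)-\theta_\tau-is)^{-1},\qquad a_s=\operatorname{tr}(|R|U).$$
We claim that
$$\|R_\tau V-RV\|\le3a_s\|RV\|\qquad\text{if }a_s\le1/10. \tag{13}$$
Indeed, $0\preceq\Sigma(\tau)-\Sigma\preceq U\preceq a_s|\Sigma-z|$, and the map $\mu\mapsto\mu+a_s|\mu-z|$ is increasing. Therefore
$$0\le\mu_j(\tau)-\mu_j\le a_s|\mu_j-z| .$$
The minimum $d_*$ of $|\mu_j-z|$ is attained at both $D$ and $D+1$. It follows that $0\le\theta_\tau-\theta\le a_sd_*$ and $\|R_\tau\|_{\rm op}\le1/((1-a_s)d_*)$. The resolvent identity reads
$$R_\tau V-RV=-R_\tau V\operatorname{diag}(\tau,1-\tau)\,V^*RV+(\theta_\tau-\theta)R_\tau RV .$$
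Since $\|V^*RV\|_{\rm op}\le a_s$, the right side has norm at most $a_s\|R_\tau V\|+a_s(1-a_s)^{-1}\|RV\|$. This implies (13).

For $s\ge\ell$ we have $a_s\le\alpha\le1/10$, and hence $\|R_\tau V\|^2\le2\|RV\|^2$. The case $s=\ell$ gives $\beta_\tau\le2\beta\le2b$. Integrating over $s\ge\ell$ gives $\alpha_\tau\le\pi\alpha$, because
$$\rho(d)\le\int_\ell^\infty\frac{ds}{d^2+s^2}\le\frac\pi2\rho(d).$$

For $s=\eta$ we have $a_\eta\le b/\eta$ and $\eta^2\|RV\|^2\le b$. Also $\Delta=V\operatorname{diag}(1,-1)V^*$. If $b\le\eta/10$, then (13) gives $|G_\tau-G|\le7b^2/\eta$. So $G_\tau\ge(G-10b^2/\eta)_+$ in all cases. Insert these three bounds in (12) and integrate over $\tau$. $\square$

**Proof of Theorem 2.** We may assume $n\ge K\kappa^2NL^5$, so that $\eta_0=\ell$. Call $\Sigma$ *good* if it is regular and $\mathcal A_{\theta+i\ell}(\Sigma)\le2\mathcal A_*$. By Lemma 6(i), (6) and (7), both $\Sigma_n$ and $\Sigma_{n+1}$ are good with probability at least $1-2n^{-10}$.

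Let $\mathcal E$ be the expectation of the left side of Lemma 8, for $\Sigma=\Sigma_n$, $x=x_{n+1}$ and $x'=x'_{n+1}$.

*Upper bound on $\mathcal E$.* By antisymmetry and exchangeability,
$$\mathcal E=2\,\mathbb E\,\frac1{n+1}\sum_{i\le n+1}\Psi(x_i,x_i',\Sigma_{n+1}).$$
Suppose $\Sigma_{n+1}$ is good. Both $|h\chi|$ and $\chi$ are at most $2\ell\rho$. By Lemma 7(iii), there are $Q_1,Q_2$ of trace norm at most $K\ell\mathcal A_*\le KL^2$ such that
$$q=\langle y,Q_1y\rangle-\langle y',Q_1y'\rangle,\qquad \beta=\langle y,Q_2y\rangle+\langle y',Q_2y'\rangle,$$
up to errors $K\ell N/n\le K\gamma$. The map $(q,\beta)\mapsto q/(1+\beta_+)$, clipped to $[-2,2]$, is $3$-Lipschitz and odd in $q$. For fixed $Q_1,Q_2$, its composition with these forms has mean zero. Lemma 6(ii) therefore gives $\mathcal E\le K\gamma L^2$.

*Lower bound on $\mathcal E$.* Condition on a good $\Sigma_n$. Lemma 7(ii) gives
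$$\mathbb E\alpha\le K\gamma L^2,\qquad \mathbb Eb\le KL^2,\qquad \mathbb Eb^2\le K\kappa L^4 .$$
Suppose also that $g\le\eta$, so that $\mu_D,\mu_{D+1}\in[n/4,3n]$. Choose a unit vector $u\in\operatorname{span}(u_D,u_{D+1})$ orthogonal to $x'$, independently of $x$. Restricting the norm in $G$ to this plane gives
$$G\ge\frac{\eta^2}{\eta^2+g^2/4}\,\langle u,\Delta u\rangle\ge\frac45\langle x,u\rangle^2 .$$
By Lemma 7(i), $\mathbb EG\ge1/10$. If $\eta\ge K\kappa L^4$, it follows that $\mathbb E(G-10b^2/\eta)_+\ge1/20$. By the Cauchy-Schwarz inequality,
$$\mathbb E\,\frac{(G-10b^2/\eta)_+^2}{1+2b}\ge\frac{(1/20)^2}{\mathbb E(1+2b)}\ge\frac c{L^2}.$$
When $\Sigma_n$ is not good, we use $|\Psi|\le\pi/2$. Lemma 8 now yields
$$\mathcal E\ge\frac c{\eta L^2}\,\mathbb P(\Sigma_n\text{ is good},\ g\le\eta)-K\gamma L^2 .$$

The two bounds give $\mathbb P(g\le\eta)\le K\gamma L^4\eta$ for $K\kappa L^4\le\eta\le\ell$. For $\eta>\ell$ this inequality is trivial. By monotonicity in $\eta$,
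$$\mathbb P\big(g(\Sigma_n)\le\eta\big)\le K\gamma L^4(\eta+\kappa L^4)\qquad\text{for all }\eta\ge0. \tag{14}$$
Taking $\eta=\varepsilon\sqrt{n/N}$ proves (3). $\square$

**Proof of Lemma 3.** Take $\theta=0$ and put $\widetilde B=|A|^{-1/2}B|A|^{-1/2}$. Since
$$A+B=|A|^{1/2}(\operatorname{sgn}A+\widetilde B)|A|^{1/2},$$
the first claim follows from Sylvester's law of inertia. As in [19], we integrate the resolvents along a vertical line:
$$P^D(A+B)-P^D(A)=\frac1{2\pi}\int_{\mathbb R}\big[(A+B-is)^{-1}-(A-is)^{-1}\big]\,ds .$$
Let $R_s=|A|^{1/2}(A-is)^{-1}$ and $U_s=|A|(A-is)^{-1}$, so that $\|U_s\|_{\rm op}\le1$. The integrand equals
$$-R_s\widetilde BR_s+R_s\widetilde B(I+U_s\widetilde B)^{-1}U_s\widetilde BR_s .$$

Work in an eigenbasis of $A$, with eigenvalues $a_j$. The first term contributes the matrix $P^{(1)}$ whose entries are $B_{jl}/(|a_j|+|a_l|)$ if $a_ja_l<0$, and zero otherwise. Hence $\|P^{(1)}\|\le\epsilon/2$.

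The second term has norm at most $2\|R_s\widetilde B\|^2$, and $\int\|R_s\widetilde B\|^2ds=\pi\epsilon^2$. Therefore
$$\|P^D(A+B)-P^D(A)-P^{(1)}\|\le\epsilon^2\le\epsilon/2, \tag{15}$$
which completes the proof. $\square$

**Proof of Theorem 4.** We may assume $n\ge K\kappa^2NL^5$ and $m\gamma^2\le1$, since otherwise (4) is trivial. Let $H=\Sigma_{n+m}-\Sigma_n$. Apply Lemma 3 with $A=\Sigma_n$ and $A+B=\frac n{n+m}\Sigma_{n+m}$, that is,
$$B=\frac n{n+m}\Big(H-\frac mn\Sigma_n\Big)=\frac n{n+m}\big((H-mC)-mT^{1/2}Z_nT^{1/2}\big).$$
Set $\epsilon=\infty$ if $g=0$. It suffices to bound $\mathbb P(\epsilon>t/2)$.

Condition on a good $\Sigma_n$ with $\|Z_n\|_{\rm op}\le K\gamma$ and $g>0$. Put $\Omega=|\Sigma_n-\theta-i\ell|^{-1/2}$. Every eigenvalue is at distance at least $g/2$ from $\theta$, so
$$\epsilon\le(1+2\ell/g)\,\|\Omega B\Omega\| .$$
By independence and Lemma 7(ii),
$$\mathbb E\|\Omega(H-mC)\Omega\|^2\le m\,\mathbb E\|\Omega x\|^4\le Km\kappa\mathcal A_*^2 .$$

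For the other part of $B$, let $Y=T^{1/2}\Omega^2T^{1/2}$. By (5) and regularity, $Y=Y_1+Y_2$ with $\|Y_1\|_1\le10\mathcal A_*$ and $\|Y_2\|_{\rm op}\le K/n$. Since $\|Z_n\|\le\|Z_n\|_1\le2N$,
$$\|\Omega T^{1/2}Z_nT^{1/2}\Omega\|=\big(\operatorname{tr}YZ_nYZ_n\big)^{1/2}\le\|YZ_n\|\le K\gamma\mathcal A_*+KN/n\le K\gamma\mathcal A_* .$$
Using $m\gamma\le\sqrt m$, we obtain
$$\mathbb E[\epsilon^2\mid\Sigma_n]\le Km\kappa L^4(\gamma+1/g)^2 .$$

Put $\sigma=L^2\sqrt{m\kappa}/t$. By Markov's inequality,
$$\mathbb P(\epsilon>t/2)\le Kn^{-10}+K\sigma\gamma+K\,\mathbb E\min(1,\sigma^2/g^2).$$
The last expectation equals $\int_0^1\mathbb P(g\le\sigma/\sqrt v)\,dv$. By (14),
$$\mathbb P(\epsilon>t/2)\le K\gamma L^4(\sigma+\kappa L^4), \tag{16}$$
which is at most the right side of (4). $\square$

**Proof of Theorem 5.** (a) By Lemma 6(i), with probability at least $1-n^{-20}$ all $p$ eigenvalues of $C_n$ lie within $K\gamma$ of $1$. At least half of the $p-1$ gaps are then at most $K\gamma/p$. Averaging over $D$ gives the first claim. Under (A) the eigenvalues are multiples of $p/n$. They take at most $K\sqrt{nL/p}$ distinct values, which gives the second claim.

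(b) Let $n_j$ count the occurrences of $\sqrt p\,e_j$ among the first $n$ points. For $j\ne l$, the difference $n_j-n_l$ is a sum of $n$ independent symmetric unimodal variables on $\mathbb Z$. It is therefore symmetric and unimodal, and its variance is $2n/p$. With Chebyshev's inequality, this gives
$$\mathbb P(|n_j-n_l|\le s)\ge c(1+s)\sqrt{p/n},\qquad 0\le s\le\sqrt{n/p}. \tag{17}$$

Take $s=\sqrt{m/p}\ge1$. The $m$ new points change the difference by a symmetric variable with variance $2s^2$ and fourth moment at most $14s^4$. By the Paley-Zygmund inequality, the change exceeds $s$ in either prescribed direction with probability at least $c$. So the expected number of pairs that satisfy $|n_j-n_l|\le s$ and whose order is reversed is at least $cp^2\sqrt{m/n}$.

Assign each such pair to the rank $D$ of its higher-ranked member at time $n$. The set of the first $D$ coordinates then changes, so $\|\widehat P_{n+m}-\widehat P_n\|_{\rm op}=1$. Apply Theorem 1 to intervals of length $ps/n$. Outside an event of probability $2n^{-10}$, each rank receives at most $KL^3$ pairs. Averaging over $D$ proves the bound on jumps.

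The bound on ties follows from the same count, applied to tied pairs, with $s=0$ in (17).

(c) Take $D$ as in (a), so that $g\le K\sqrt{nL/p}$ with probability at least $1/3$. Given $\Sigma_n$, the entry $\langle u_D,Hu_{D+1}\rangle$ is a sum of $m$ independent symmetric variables. Each has variance at least $1/2$ and fourth moment at most $9$. By the Paley-Zygmund inequality, the entry exceeds $c\sqrt m$ in absolute value with probability at least $c$. Hence, with probability at least some absolute constant $c_1$,
$$\|P^{(1)}\|\ge|B_{D,D+1}|/g\ge c\sqrt{pm/(nL)} .$$
By (16), $\epsilon\le KL^9\sqrt{pm/n}$ with probability at least $1-c_1/2$. When $n\ge KL^{37}pm$, the remainder $\epsilon^2$ in (15) is then at most half of the lower bound just obtained. $\square$

**Proof of the comment on centering.** Assume $\mathbb Ex=0$. Recentering replaces $\Sigma_n$ by $\overline\Sigma_n=\Sigma_n-v\otimes v$, where $v=n^{-1/2}\sum_{i\le n}x_i$. By interlacing, the number of eigenvalues in any interval changes by at most one. This settles Theorem 1.

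By the bounded difference inequality, $\|T^{-1/2}v\|^2\le KNL$ with probability at least $1-n^{-20}$. On the spectrum of a regular $\Sigma_n$ we have $|\mu-\theta|^{-1}\le8n/(g(n+\mu))$. Thus
$$\epsilon_v=\langle v,|\Sigma_n-\theta|^{-1}v\rangle\le KNL/g .$$
If $\epsilon_v\le1/2$, then $\Sigma_n-\frac12|\Sigma_n-\theta|\preceq\overline\Sigma_n\preceq\Sigma_n$, so the centered gap is at least $3g/4$. By Lemma 3, the projector moves by at most $\epsilon_v$. Now apply (14) with $\kappa=N$ at the sample sizes $n$ and $n+m$; we may assume $m\le n$. This gives the centered form of Theorem 2, and with the triangle inequality that of Theorem 4. $\square$
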